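# Sparse Commitments in Tall Gaussian Zero-Sum Games: The Limiting Value and a Sharp Threshold for Oracle Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal $k$-sparse commitments are hard to compute in the worst case, yet experiments on random games find the difficulty concentrated in a range of $k$. We study $n\times m$ zero-sum games with independent standard Gaussian payoffs, where $n/m\to\infty$ and $\log(n/m)\le m/\log m$. For $k\sim cm/\log(n/m)$ and every $c>0$, we determine the limiting ratio of the optimal $k$-sparse value to the Nash value. There is a phase transition at $c=\log 2$. Above it, $k$ best-response queries and linear time suffice to approximate the optimum to any fixed accuracy, while $k$-uniform strategies lose a constant fraction of it. Below it, near-optimal commitments are nearly uniform, and every method making $m(n/m)^{o(1)}$ best-response queries misses the optimum by a constant fraction of the Nash value, even with unlimited computation. Noise-stable algorithms fail there as well. On both sides, a one-dimensional stochastic control problem gives the exact value attainable by such query methods.

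## 1 Introduction

A mixed strategy is easier to deploy when it randomizes over few actions. Afiouni et al. (2025) formalize this through $k$-sparse commitments and compute them with mixed integer linear programs (MILPs). Their experiments show that small supports recover most of the Nash value, that unequal probabilities improve on the $k$-uniform strategies of McCarthy et al. (2018), and that running times on random games have a "hard zone" in $k$. Their counterexamples also cast doubt on generating the support incrementally from best responses. This leaves three questions about typical games. What does sparsity cost? When do unequal probabilities matter? When can best responses replace combinatorial search?

We answer all three for Gaussian games in which the sparse player has many more actions than the opponent. The answers change at the same support size, $k\approx m/\log_2(n/m)$.

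Earlier work treats sparsity and random games mostly separately. For bounded payoffs, Althöfer (1994) and Lipton and Young (1994) show that sparsity costs $O(\sqrt{\log m/k})$, a quantity that exceeds the entire Nash value in our regime. Cover (1966), Jonasson (2004), Cosson and Massoulié (2026) and Zhou (2026) study random games without a support constraint. The unconstrained value is closely related to the maximum $\ell_1$-margin (Liang and Sur 2022). Xu, Ohzeki, and Kabashima (2025) use statistical mechanics to study a perceptron with a support constraint, which corresponds to asking for the sign of the value.

The work closest to ours in method describes algorithmic thresholds of perceptrons by stochastic control. Montanari and Zhou (2024) do so for message passing, and Huang, Sellke, and Sun (2026) for Lipschitz algorithms. Jo and Lee (2026) treat online algorithms, building on work of Fiedler, Jackson, Lacker and Niles-Weed. Our algorithm has the same outline as theirs: it simulates a control and then corrects the remaining violations. Our control problem has a different objective, because the weights are free and sum to one. It bounds methods that may discard and reweight rows at the end, and above the threshold it gives the true optimum.

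Two further precedents shaped our argument. Decaying coefficients make successive algorithms optimal for sparse regression codes (Joseph and Barron 2014; Venkataramanan, Sarkar, and Tatikonda 2014). The contrast between cumulative and stepwise entropy constraints appears in the continuous random energy model (Addario-Berry and Maillard 2020).

We make four contributions, all in the model (1) below. First, we find the limiting value of the optimal sparse commitment. Second, we find the exact value attainable by oracle methods, which is optimal precisely at and above the threshold. Third, we rule out noise-stable algorithms below the threshold. Finally, we show that unequal probabilities are necessary above the threshold, while near-optimal commitments are nearly uniform below it. We do not cover the square games used in the experiments of Afiouni et al., and our lower bounds concern the stated classes of algorithms only.

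## 2 Preliminaries

Player 1 chooses a row of $A\in\mathbb R^{n\times m}$ and maximizes. A strategy $x$ in the simplex $\Delta^n$ secures $\mathrm{val}(x)=\min_j(A^Tx)_j$. Let $\Delta_k^n$ be the set of strategies with support size at most $k$. A strategy is *$k$-uniform* if its probabilities are multiples of $1/k$. We write $v^*$, $v_k^*$ and $\bar v_k^*$ for the maximum of $\mathrm{val}$ over $\Delta^n$, over $\Delta_k^n$ and over $k$-uniform strategies.

Logarithms are natural unless a base is shown. Inequalities between vectors, and the positive and negative parts $z_\pm\ge0$, are coordinatewise. For $z\in\mathbb R^m$, put $\|z\|_{\rm av}=\|z\|_2/\sqrt m$.

**Tall Gaussian games.** Throughout, the entries of $A$ are independent standard Gaussians, $m\to\infty$, and
$$L:=\log(n/m)\to\infty,\qquad L\le \frac m{\log m},\qquad \frac{kL}{m}\to c\in(0,\infty).\tag{1}$$
The ratio $n/m$ may grow arbitrarily slowly or almost exponentially. Put $\lambda=\sqrt{2L/m}$. "With high probability" (w.h.p.) means with probability tending to one.

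**Oracle methods.** A *query* consists of a strategy $y\in\Delta^m$ and a nonempty set $I\subseteq[n]$ of permitted rows. The oracle returns the index $i\in I$ maximizing $(Ay)_i$, with ties broken by index, together with the row $A_i$. An *oracle method* sees $A$ only through at most $Q=me^{o(L)}$ adaptive queries, and outputs a strategy in $\Delta_k^n$. It may use randomness and unlimited computation.

One example is to run double oracle for $Q$ iterations and then solve the sparse MILP exactly on the generated rows. If $n$ is superpolynomial in $m$, any number of queries polynomial in $m$ is allowed.

**Two value curves.** Let $\gamma$ be the standard Gaussian law, $\psi(t)=-\log\gamma([t,\infty))$ and $\kappa(c)=\psi^{-1}(c)$. Note that $\kappa(\log2)=0$. The first curve is
$$u(c)=\kappa(c)/\sqrt{2c}.$$
A *control* consists of a Brownian motion $W$ on an interval $[0,T]$ with $T>0$, in some filtration, and a progressively measurable drift $\theta$. Its *state*, *energy* and *mass* are
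$$X_t=W_t+\int_0^t\theta_s\,ds,\qquad H=\frac12\int_0^T\mathbb E\theta_t^2\,dt,\qquad M=\int_0^T\|\theta_t\|_{L^2}\,dt .$$
The second curve is
$$g(c)=\sup\{v:\text{ some control has }H\le c\text{ and }X_T\ge vM\text{ almost surely}\}.$$
Informally, the state is the payoff accumulated against a typical column. Energy counts the rows used, and mass is the total weight placed on them.

## 3 The Value of Sparse Commitments and the Limits of Oracle Methods

We begin with the cost of sparsity. All proofs are in the Appendix.

**Theorem 1 (limiting value).** *Under (1), in probability, $v^*/\lambda\to1$ and*
$$\frac{v_k^*}{v^*}\longrightarrow\begin{cases}u(c)&\text{if }c\le\log2,\\ g(c)&\text{if }c\ge\log2.\end{cases}$$

**Proposition 2 (the curves cross once).** *The function $g$ is nondecreasing and locally Lipschitz. We have $g<u<0$ on $(0,\log2)$, $g=u=0$ at $\log2$, and $0<u<g<1$ on $(\log2,\infty)$. As $c\to\infty$, $1-g(c)=\Theta(1/c)$.*

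Thus, for small fixed $\epsilon$, securing a $1-\epsilon$ fraction of the Nash value takes $\Theta(m/(\epsilon L))$ actions. Since $u(14)>0.9$, a support of size $14m/L=o(m)$ secures 90% of it.

The curve $g$ has a meaning on both sides of the crossing.

**Theorem 3 (limit of oracle methods).** *Assume (1) and fix $\epsilon>0$. The output $x$ of any oracle method satisfies $\mathrm{val}(x)\le(g(c)+\epsilon)v^*$ w.h.p.*

Theorem 5 below attains this bound. Hence **oracle methods can approach the optimal sparse value if and only if $c\ge\log2$.**

The sign of the value explains the transition. Keeping every column above a given level requires increasingly fine corrections, so an incremental method must use unequal weights. For a given Euclidean norm, unequal weights have a smaller sum. Dividing by that sum improves a positive payoff and worsens a negative one.

Below the threshold there is also an obstruction for algorithms that read the whole matrix.

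**Theorem 4 (instability).** *Assume (1) with $c<\log2$. There is $\delta>0$ such that the following holds for all large $m$. Let $\eta\in[1/m,1]$ and $A'=(1-\eta)A+\sqrt{1-(1-\eta)^2}\,\tilde A$, where $\tilde A$ is an independent copy of $A$. For every measurable map $x:\mathbb R^{n\times m}\to\Delta_k^n$, the probability that*

- *$x(A)$ and $x(A')$ each secure at least $(u(c)-\delta)\lambda$ in their own games, and*
- *$\|x(A)-x(A')\|_1\le\delta$*

*is at most $e^{-\delta\eta m}$.*

An algorithm that is near-optimal w.h.p. must therefore move a constant amount of probability under any such perturbation with $\eta\gg1/m$.

## 4 Finding Near-Optimal $k$-sparse Commitments

**Theorem 5.** *Assume (1) and fix $\epsilon>0$. There is a randomized oracle method that makes at most $k$ queries and w.h.p. outputs $x\in\Delta_k^n$ with $\mathrm{val}(x)\ge(g(c)-\epsilon)v^*$. Given $A$, it runs in $O_{c,\epsilon}(nm)$ real arithmetic operations and Gaussian draws.*

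The method never discards a row and changes no weight before the final normalization. It has three ingredients.

**(i) Batches of best responses.** To draw a *batch* of size $b$ in a nonzero direction $f\in\mathbb R_+^m$ from a pool $I$, query $y=f/\|f\|_1$ a total of $b$ times, removing each answer from $I$. Let $Z$ be the sum of the returned rows divided by $\sqrt b$. With $\hat f=f/\|f\|_2$ and a fresh standard Gaussian $\xi$, the *innovation* of the batch is
$$G=Z+(\xi-\langle Z,\hat f\rangle)\hat f.\tag{2}$$
*Adding the batch with coefficient $\sigma$* gives each of its rows weight $\lambda\sigma/\sqrt b$. This adds $\sigma Z$ to $A^Tx/\lambda$.

**(ii) Following a control.** The directions come from a discretized control. It consists of a target $v$, a step $s>0$, and bounded positive step functions $f_r:\mathbb R^{r-1}\to\mathbb R$ for $r\le R$. Put $\beta_r=\frac12\int f_r^2\,d\gamma^{r-1}$. These data, and a tolerance $\delta\in(0,1)$, depend only on $c$ and $\epsilon$.

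**(iii) Repairing the shortfall.** Following the control leaves a shortfall that is small on average, but Player 2 selects the worst column. We remove the shortfall in stages of decreasing size, in the spirit of Kim and Roche (1998).

> **Algorithm 1.** Start from $x=0$. All pools are disjoint and fixed in advance.
>
> 1. For $r=1,\dots,R$, draw a batch of size $\lceil\beta_rm/L\rceil$ from a pool of $\lfloor n/(2R)\rfloor$ rows, in the direction $f_r(G_1,\dots,G_{r-1})$, evaluated coordinatewise. Add it with coefficient $s$, and let $G_r$ be its innovation.
> 2. Set $d=(v-A^Tx/\lambda)_+$.
> 3. For $t=1,\dots,\lceil\log_2\log m\rceil$, as long as $d\ne0$, put $\delta_t=2^{-t-1}\delta$. Draw a batch of size $b_t=\lceil\delta_tm/L\rceil$ in direction $d$ from a pool of $\lfloor2^{-t-1}n\rfloor$ rows. Add it with coefficient $\sigma=2\|d\|_2/\sqrt{b_tL}$, and set $d\leftarrow(d-\sigma Z-\delta_t)_+$.
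> 4. Return $x/\|x\|_1$.

## 5 Comparison with $k$-uniform Strategies

Afiouni et al. separate sparse from uniform commitments using a biased matching pennies game. In our model the separation is typical, and it begins at the threshold.

**Theorem 6.** *Assume (1).*

*(i) If $c>\log2$, there is $\delta>0$ such that $\bar v_k^*\le(1-\delta)v_k^*$ w.h.p.*

*(ii) If $c<\log2$, then for every $\epsilon>0$ there is $\delta>0$ such that, w.h.p., every $x\in\Delta_k^n$ with $\mathrm{val}(x)\ge v_k^*-\delta v^*$ is within $\ell_1$-distance $\epsilon$ of a uniform distribution on $k$ rows. If moreover $\log m=o(L)$, then $\bar v_k^*/v_k^*\to1$ in probability.*

Part (i) holds even though a $k$-uniform strategy may repeat actions.

## 6 Conclusion

In tall Gaussian games, the support size $m/\log_2(n/m)$ separates two kinds of optimal commitment. Below it they are nearly uniform and out of reach of oracle methods and noise-stable algorithms. Above it they need unequal probabilities, and their value can be approached with $k$ best responses. Open problems include bounded aspect ratios, other payoff distributions, and whether $g$ also bounds noise-stable algorithms below the threshold.

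## Appendix

We prove every statement with $\lambda$ in place of $v^*$. This suffices because $v^*/\lambda\to1$, as shown in A.5.

### A.1 Remarks on Controls

Write $D(\cdot\|\cdot)$ for relative entropy and $\mathbb W$ for Wiener measure. We use two classical facts (Föllmer 1985; Lehec 2013).

**(F1)** The path law $\nu$ of the state of a control satisfies $D(\nu\|\mathbb W)\le H$.

**(F2)** Every $\nu$ with $D(\nu\|\mathbb W)<\infty$ is the path law of a control whose energy on each $[0,t]$ equals the relative entropy of the restrictions to $[0,t]$.

A law carried by an event $E$ has relative entropy at least $-\log\mathbb W(E)$. Applying (F1) conditionally on the past therefore gives, whenever $X_T\ge w$ almost surely,
$$\text{energy on }[T-\tau,T]\ \ge\ \mathbb E\,\psi\big((w-X_{T-\tau})/\sqrt\tau\big).\tag{3}$$

We use five operations.

*Scaling.* Multiplying space by $a>0$ and time by $a^2$ preserves energy and multiplies the final state and the mass by $a$. We may thus assume either $T=1$ or $M=1$.

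*Projection.* Replacing $\theta_t$ by its conditional expectation given $(W_s)_{s\le t}$ replaces $X_T$ by $\mathbb E[X_T\mid W]$. This preserves almost sure lower bounds and does not increase $\|\theta_t\|_{L^2}$.

*Padding.* Given a deterministic $a(t)\ge\|\theta_t\|_{L^2}$, replace $\theta_t$ by $(\theta_t)_+$ plus the nonnegative constant that makes its norm $a(t)$. This can only increase $X_T$. After projection and padding, the controls defining $g$ may be taken nonnegative and adapted to $W$, as in Jo and Lee (2026).

*Steering to $w$ in time $\tau$.* Append a Brownian segment of length $\tau$ conditioned to bring the state to at least $w$. By (F2), this adds energy $h=\mathbb E\psi((w-X_T)/\sqrt\tau)$. By Cauchy–Schwarz, it adds mass at most $\sqrt{2h\tau}$.

*Realizing a law.* For a law $\mu$ on $\mathbb R^R$, let $\mu_r$ be the law of the first $r$ coordinates, and put $h_r=D(\mu_r\|\mu_{r-1}\otimes\gamma)$. By the chain rule, $h_1+\dots+h_r=D(\mu_r\|\gamma^r)$. Suppose these are finite. Join the partial sums of $z\sim\mu$ by Brownian bridges. Then (F2) gives a control on $[0,R]$ with increment $z_r$ and energy $h_r$ on $[r-1,r]$. Scaling the $r$th piece by $a_r\ge0$, and dropping it if $a_r=0$, gives
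$$X_T=\sum_ra_rz_r,\qquad H\le\sum_rh_r,\qquad M\le\sum_ra_r\sqrt{2h_r}.\tag{4}$$

### A.2 Proof of Proposition 2

Take $T=1$ and write $\kappa=\kappa(c)$. Every control with $H\le c$ has $M\le\sqrt{2c}$. If it has $X_1\ge w$ almost surely, then $w\le\kappa$ by (3). Steering from $0$ to $\kappa$ has energy exactly $c$, so $g(c)>-\infty$. Clearly $g$ is nondecreasing, and $\mathbb EX_1\le M$ gives $g\le1$.

**Lipschitz continuity.** Let $c$ range over a compact subset of $(0,\infty)$. Take a control with $H\le c$ and $X_1\ge vM$, where $v\ge g(c)-1$. Since $\mathbb E(W_1)_-\le(1+|v|)M$, the mass is bounded away from zero. Let $\theta^0$ steer to $\kappa(c/4)$. We may take both drifts adapted to the same $W$. The drift $(1-\delta)\theta+\delta\theta^0$ has energy at most $(1-\delta/2)^2c$, mass $M+O(\delta)$, and final state at least $vM-O(\delta)$. Hence $g((1-\delta/2)^2c)\ge g(c)-O(\delta)$ for small $\delta$.

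**Comparison with $u$.** We claim that no sequence of controls with $H\le c$ satisfies both $X_1\ge w_j\to\kappa$ and $M_j\to\sqrt{2c}$. For such a sequence,
$$\int_0^1\big(\|\theta_t\|_{L^2}-\sqrt{2c}\big)^2dt\le4c-2\sqrt{2c}\,M_j\to0,$$
so the energy on $[1-\tau,1]$ tends to $c\tau$. By (F1), the path law has relative entropy at most $c-\psi(w_j)\to0$ with respect to $\mathbb W(\cdot\mid W_1\ge w_j)$. Pinsker's inequality and (3) then give
$$c\tau\ge(\log2)\lim_j\mathbb P(X_{1-\tau}\le w_j)=(\log2)\,\mathbb P(W_{1-\tau}\le\kappa\mid W_1\ge\kappa)=\Omega(\sqrt\tau).$$
This fails for small $\tau$, proving the claim.

In particular, steering to $\kappa$ has mass strictly below $\sqrt{2c}$. This gives $g>u$ when $\kappa>0$. When $\kappa=0$, the opening observations give $g=0$. When $\kappa<0$, every ratio $w/M$ is at most $u$, and it can approach $u$ only if $w\to\kappa$ and $M\to\sqrt{2c}$. Hence $g<u$.

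**Large $c$.** Suppose $X_1\ge vM$ with $v\ge0$. Then $\mathbb EX_1\in[vM,M]$, so $\mathbb E|X_1-\mathbb EX_1|\le2(1-v)M$. Minkowski's inequality gives $\int\sqrt{\mathrm{Var}\,\theta_t}\,dt\le M\sqrt{1-v^2}$. Since $W_1=X_1-\mathbb EX_1-\int(\theta_t-\mathbb E\theta_t)\,dt$, we obtain $\sqrt{2/\pi}\le4M\sqrt{1-v}$. Thus $1-g(c)\ge1/(16\pi c)$ for $c\ge\log2$.

For the converse, let $\tau=1/c$ and $b(t)=\frac12\sqrt c\,(1-t)^{-1/4}$. Let $Y$ be the Brownian bridge $dY_t=-Y_t\,dt/(1-t)+dW_t$, $Y_0=0$. Use the drift $b(t)-Y_t/(1-t)$ until time $1-\tau$. Its second moment is at most $b(t)^2+1/(1-t)$. The state is then $B+Y_{1-\tau}$, where $B=\int_0^{1-\tau}b=\Theta(\sqrt c)$ and $\mathrm{Var}\,Y_{1-\tau}\le\tau$.

Now steer to $B$ in time $\tau$, at energy $O(1)$. The total energy is at most $c/4+O(\log c)\le c$ for large $c$. The mass is at most
$$B+\int_0^1\frac{dt}{2b(t)(1-t)}+O(\sqrt\tau)=B+O(c^{-1/2}).$$
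Hence $g(c)\ge1-O(1/c)$. ∎

Continuity also lets us tolerate small shortfalls.

**Lemma 7.** *If a sequence of controls has $H\le c$ and $\|(v-X_T/M)_+\|_{L^2}\to0$, then $g(c)\ge v$.*

*Proof.* Scale so that $M=1$, and let $\rho\to0$ be positive upper bounds on these norms. Steer to $v-\rho^{1/4}$ in time $\rho$. Put $Y=(v-X_T)_+/\sqrt\rho$, so $\mathbb EY^2\le\rho$. Since $\psi(t)=O(t^2)$ for $t\ge1$, the added energy is at most
$$\mathbb E\psi(Y-\rho^{-1/4})\le\psi(1-\rho^{-1/4})+O(\rho)\to0.$$
The added mass also vanishes. Continuity of $g$ finishes the proof. ∎

### A.3 Proof of Theorem 5

The selection of a batch depends only on the components of the rows along $\hat f$. The orthogonal components remain independent Gaussians. Conditionally on all earlier batches, the innovation (2) is therefore a standard Gaussian vector. Also, $\langle Z,\hat f\rangle/\sqrt b$ is the mean of the $b$ largest of $|I|$ independent standard Gaussians.

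**Lemma 8 (repair).** *Let $d\ge0$ be independent of the pools of Step 3, with $\|d\|_{\rm av}\le\delta^2/400$. For large $m$, Step 3 uses at most $\delta m/L$ rows. W.h.p., the weights $x'$ that it adds satisfy $\|x'\|_1\le\delta$ and $A^Tx'/\lambda\ge d-\delta$.*

*Proof.* There are $t_*=\lceil\log_2\log m\rceil=o(m/L)$ stages and $\sum_t\delta_t\le\delta/2$, which gives the row count. Let $d^t$ be the shortfall before stage $t$, and put $\rho_t=\|d^t\|_{\rm av}$.

The number of rows in pool $t$ whose component along $d^t$ is at least $\sqrt L$ is binomial. For large $m$ its mean is at least $2^{-t}me^{L/3}$, while $b_t\le2^{-t}m$. Also $b_tL\ge\delta m/(4\log m)$. By Chebyshev's inequality, except with probability $O_\delta(\log m/m)$,
$$\langle Z,\hat f\rangle\ge\sqrt{b_tL},\qquad\xi\le\tfrac12\sqrt{b_tL},\qquad\frac1m\sum_jG_j^4\le4.$$
So w.h.p. these hold at every stage.

Since $\hat f\ge0$, equation (2) gives $\sigma Z\ge\sigma G+d^t$. Also $\sigma^2\le4\rho_t^2/\delta_t$. Therefore
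$$d_j^{t+1}\le(\sigma|G_j|-\delta_t)_+\le\frac{\sigma^2G_j^2}{4\delta_t},\qquad\text{so}\qquad\rho_{t+1}\le\frac{2\rho_t^2}{\delta_t^2}.$$
The numbers $q_t=8\rho_t/\delta_t^2$ satisfy $q_1\le1/3$ and $q_{t+1}\le q_t^2$. Hence the final shortfall has average norm at most $3^{-2^{t_*}}\le1/m$, and each of its coordinates is at most $m^{-1/2}$.

Summing the inequalities $d^t\le\sigma Z+\delta_t+d^{t+1}$ over the stages gives $d\le A^Tx'/\lambda+\delta$. Stage $t$ adds total weight $\lambda\sigma\sqrt{b_t}=2\sqrt2\rho_t\le\delta_t$. ∎

Put $v=g(c)-\epsilon/2$, and choose $c''<c'<c$ with $g(c'')>v$. Fix a small $\delta<c-c'$. Take a nonnegative control adapted to $W$ with $H\le c''$, $M=1$ and $X_T\ge v$.

Approximate its drift in $L^2(dt\times\mathbb P)$ by a simple one. On the $r$th interval of a grid of mesh $s^2$, the simple drift equals $f_r/s$, where $f_r$ is a bounded positive step function of the earlier normalized increments of $W$. Energy, mass and final state (in $L^2$) are continuous under this approximation. After a slight rescaling of $s$, for independent standard Gaussians $N_r$,
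$$\sum_r\beta_r\le c',\qquad s\sum_r\sqrt{2\beta_r}=1,\qquad\Big\|\Big(v-s\sum_r\big(N_r+f_r(N_{<r})\big)\Big)_+\Big\|_{L^2}\le\frac{\delta^2}{800}.\tag{5}$$

Run Algorithm 1 with these data. The vectors $G_1,\dots,G_R$ are independent standard Gaussians. By the law of large numbers, the direction $f$ of round $r$ has $\|f\|_2\sim\sqrt{2\beta_rm}$ in probability.

When $N/b\to\infty$, the mean of the $b$ largest of $N$ standard Gaussians is $(1+o(1))\sqrt{2\log(N/b)}$ in probability. Here $\log(N/b)\sim L$, so also $\langle Z_r,\hat f\rangle\sim\sqrt{2\beta_rm}$. By (2),
$$\|Z_r-G_r-f_r(G_{<r})\|_{\rm av}\to0\quad\text{in probability}.$$

After Step 1 we have $A^Tx/\lambda=s\sum_rZ_r$, and $\|x\|_1\to1$ by (5). The law of large numbers and (5) give $\|d\|_{\rm av}\le\delta^2/400$ w.h.p. By Lemma 8, the weights after Step 3 satisfy $A^Tx\ge(v-\delta)\lambda$ and $1-\delta\le\|x\|_1\le1+2\delta$ w.h.p. For small $\delta$, the output secures $(g(c)-\epsilon)\lambda$.

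The number of rows, and of queries, is at most $(c'+\delta+o(1))m/L\le k$. Each row is scored against only one direction, and each batch is found by linear-time selection. This gives the running time. ∎

### A.4 From Commitments to Controls

If $b\sim\beta m/L$ with $\beta>0$ fixed, then
$$\binom nb\le e^{(\beta+o(1))m},\qquad\lambda\sqrt b\to\sqrt{2\beta}.\tag{6}$$
For any fixed accuracy, the unit sphere of $\mathbb R^b$ has a net of size $e^{O(b)}=e^{o(m)}$.

We also use a device from compressed sensing (Candès, Romberg, and Tao 2006). Split the rows into blocks $S_1,S_2,\dots$ of size $b$, in decreasing order of their weight under $x\in\Delta^n$. Then $\|x_{S_{r+1}}\|_2\le\|x_{S_r}\|_1/\sqrt b$, so
$$\sum_{r\ge2}\|x_{S_r}\|_2\le b^{-1/2}.\tag{7}$$

**Lemma 9.** *(a) Fix $\beta,\epsilon>0$ and let $b\sim\beta m/L$. With probability $1-e^{-\Omega(m)}$, every unit vector $\phi$ with at most $b$ nonzero entries satisfies*
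$$\|A^T\phi\|_{\rm av}\le1+\sqrt{2\beta}+\epsilon,\qquad\|(A^T\phi)_-\|_{\rm av}\ge2^{-1/2}-\sqrt{2\beta}-\epsilon.$$
*(b) For every $v$ there is $K$, depending only on $v_-$, such that w.h.p. every $x\in\Delta^n$ with $\mathrm{val}(x)\ge v\lambda$ has $\|x\|_2\le K\lambda$.*

*Proof.* For fixed $\phi$, both quantities in (a) are $m^{-1/2}$-Lipschitz functions of a standard Gaussian vector. Their means tend to $1$ and $2^{-1/2}$. A deviation of size $t$ has probability at most $2e^{-mt^2/2}$. A union bound over supports and fine nets, using (6), proves (a).

For (b), take $\beta=1/50$, so that the two bounds may be replaced by $2$ and $1/2$. By (7),
$$\tfrac12\|x_{S_1}\|_2\le\|(A^Tx_{S_1})_-\|_{\rm av}\le v_-\lambda+2b^{-1/2}.$$
Adding (7) and using (6) proves the claim. ∎

The next lemma isolates the difference between existence and search. An arbitrary commitment obeys cumulative entropy bounds, with rows ordered by weight. An oracle method obeys a bound on every block, with rows ordered by discovery. We call an event *persistent* if its probability does not tend to zero.

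**Lemma 10.** *Fix $v$ and an integer $R\ge1$, and put $\beta=c/R$. In each case below there are numbers $a_r\ge0$ with $\sum_ra_r^2\le K^2$, and a law $\mu$ on $\mathbb R^R$ under which $\sum_ra_rz_r\ge v$ almost surely. With $h_r$ as in A.1, they have the following properties.*

*(a) If $v_k^*\ge v\lambda$ is persistent, then $a_1\ge\dots\ge a_R$, $\sqrt{2\beta}\sum_{r\ge2}a_r\le1$, and $h_1+\dots+h_r\le r\beta$ for all $r$.*

*(b) If $\bar v_k^*\ge v\lambda$ is persistent, then in addition to (a), $a_r\ge\sqrt{2\beta}/(2c)$ whenever $a_{r+1}>0$.*

*(c) If it is persistent that a given oracle method secures $v\lambda$, then $\sqrt{2\beta}\sum_ra_r\ge1$ and $h_r\le\beta$ for all $r$.*

*Proof.* Let $b=\lceil k/R\rceil$. A *frame* consists of disjoint $b$-sets $S_1,\dots,S_R$ and unit vectors $\phi_r$ supported in $S_r$. Its *profile* $\hat\mu$ is the empirical law of the $m$ points $((A^T\phi_r)_j)_{r\le R}$, $j\in[m]$.

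Fix $r$, $\epsilon>0$ and a bounded Lipschitz function $F$ on $\mathbb R^r$. With probability $1-e^{-\Omega(m)}$, every frame satisfies
$$\int F\,d\hat\mu_r-\log\int e^F\,d\gamma^r\le r\beta+\epsilon.\tag{8}$$
Indeed, for a fixed frame the left side $U$ has $\mathbb Ee^{mU}=1$. Apply Markov's inequality and a union bound over the $e^{(r\beta+o(1))m}$ choices of $r$ supports and net points. Lemma 9(a) controls the error from the nets.

Now consider an oracle method. By adding $Rb$ singleton queries, we may assume that its output is supported in a set of $Rb$ returned rows. Call a frame *chronological* if all its rows are returned, and the rows of each block are first returned before those of later blocks. We claim that w.h.p. every chronological frame satisfies
$$\int\Big[F(z)-\log\int e^{F(z_{<r},t)}\gamma(dt)\Big]\hat\mu_r(dz)\le\beta+\epsilon.\tag{9}$$

To see this, fix a $b$-set $S$. Run the method with the same seed, replacing every permitted set $I$ by $I\setminus S$ and stopping if this is empty. The resulting list $\Lambda_S$ of rows is determined by the seed and the rows outside $S$. The true run agrees with this run until it first returns a row of $S$. So a chronological frame with $S_r=S$ has $S_1,\dots,S_{r-1}\subseteq\Lambda_S$.

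Condition on the seed and the rows outside $S$. Since $\log(eQ/b)=o(L)$, there are only $e^{o(m)}$ choices for these earlier blocks and for net points on $S_1,\dots,S_r$. For each choice $A^T\phi_r$ is still standard Gaussian, so the left side $U$ of (9) has $\mathbb Ee^{mU}=1$. Markov's inequality, a union bound over these choices and over $S$, and Lemma 9(a) prove (9).

Given a commitment $x$ securing $v\lambda$, cover its support by $R$ blocks of size $b$. Order the rows by decreasing weight in (a) and (b), and chronologically in (c). Put $a_r=\|x_{S_r}\|_2/\lambda$ and $\phi_r=x_{S_r}/\|x_{S_r}\|_2$, taking any unit vector on $S_r$ if $a_r=0$. The profile is carried by $\{\sum_ra_rz_r\ge v\}$.

The asserted bounds on the $a_r$ hold up to $o(1)$. The bound by $K$ is Lemma 9(b). In (a), use (6) and (7). In (b), a block preceding a nonzero block has all weights at least $1/k$, and $\sqrt b/(k\lambda)\to\sqrt{2\beta}/(2c)$. In (c), use $\|x_{S_r}\|_1\le\sqrt b\,\|x_{S_r}\|_2$.

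Finally, the Donsker–Varadhan formula $D(\mu\|\nu)=\sup_F\{\int F\,d\mu-\log\int e^Fd\nu\}$ holds with $F$ ranging over a fixed countable family of bounded Lipschitz functions. By persistence, for each $j$ we can choose a realization with $m\ge j$ on which the event and Lemma 9 hold, and on which (8), or (9) in case (c), holds for all $r$ and the first $j$ functions with $\epsilon=1/j$. The profiles are tight by Lemma 9(a). Let $(a,\mu)$ be a subsequential limit.

The inequality $\sum_ra_rz_r\ge v$ passes to the limit, and (8) gives $D(\mu_r\|\gamma^r)\le r\beta$. In case (c), Jensen's inequality and (9) give $\int F\,d\mu_r-\log\int e^Fd(\mu_{r-1}\otimes\gamma)\le\beta$. Hence $h_r\le\beta$. ∎

### A.5 Proof of Theorem 1

**The case $c\ge\log2$.** Theorem 5 gives the lower bound. Since $g(c)\ge0$, it remains to show that $v\le g(c)$ whenever $v>0$ and $v_k^*\ge v\lambda$ is persistent.

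Apply Lemma 10(a). The $a_r$ are nonincreasing and the partial sums of $h_r-\beta$ are nonpositive. Summation by parts gives $\sum_ra_r(h_r-\beta)\le0$. Combine this with the identity
$$\sqrt{2h}=\sqrt{2\beta}+\frac{h-\beta}{\sqrt{2\beta}}-\frac{(\sqrt h-\sqrt\beta)^2}{\sqrt{2\beta}}.$$
The control (4) then has $H\le c$, $X_T\ge v$ and
$$M\le1+K\sqrt{2\beta}-\sum_r\frac{a_r}{\sqrt{2\beta}}\big(\sqrt{h_r}-\sqrt\beta\big)^2.\tag{10}$$
Thus $g(c)\ge v/(1+K\sqrt{2\beta})$. Let $R\to\infty$.

**The upper bound for $c<\log2$.** Fix $w\in(\kappa(c),0)$. Since $\psi(w)>c$, there is a bounded Lipschitz $F\le0$ that vanishes on $[w,\infty)$ and has $-\log\int e^Fd\gamma>c$. By (8) with $R=1$, with probability $1-e^{-\Omega(m)}$,
$$\mathrm{val}(x)<w\|x\|_2\quad\text{for all }x\in\Delta_k^n.$$
Since $\|x\|_2\ge k^{-1/2}$ and $w<0$, we get $v_k^*\le w/\sqrt k$. Use $\lambda\sqrt k\to\sqrt{2c}$ and let $w\downarrow\kappa(c)$.

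The same inequality shows that for every $\epsilon>0$ there is $\delta>0$ such that, with probability $1-e^{-\Omega(m)}$, every $x\in\Delta_k^n$ with $\mathrm{val}(x)\ge(u(c)-\delta)\lambda$ has $k\|x\|_2^2\le1+\epsilon^2$. For any $k$-set $S$ containing its support, this says
$$\|x-\mathbf 1_S/k\|_2\le\epsilon/\sqrt k,\qquad\text{and hence}\qquad\|x-\mathbf 1_S/k\|_1\le\epsilon.\tag{11}$$

**The lower bound for $c<\log2$.** We need a Gaussian estimate.

**Lemma 11.** *Let $p=\gamma([w,\infty))$. Let $P_q(w)$ be the probability that two standard Gaussians with correlation $q\in[0,1]$ are both at least $w$. Then $P_q(w)$ increases in $q$, and*
$$P_q(w)\le p^2+p(1-p)\tfrac2\pi\arcsin q.$$
*If $w\le0$, then also $P_q(w)\le p^{2-q}$.*

*Proof.* By Plackett's (1954) formula, $\frac d{dt}P_{\sin t}(w)=\frac1{2\pi}e^{-w^2/(1+\sin t)}$. So $P_{\sin t}(w)$ is increasing and convex on $[0,\pi/2]$, with endpoint values $p^2$ and $p$. This proves the first two claims. Next,
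$$\tfrac2\pi\arcsin q\le\tfrac2\pi q+(1-\tfrac2\pi)q^3\le q\log2+(1-\log2)q^3\le2^q-1.$$
The first step uses the nonnegative Taylor coefficients of $\arcsin$, and the second uses $2/\pi<\log2$. The third is Jensen's inequality for the terms of $2^q$ of degree at least two. Their coefficients sum to $1-\log2$ and have mean degree $\log2/(1-\log2)<3$.

If $w\le0$, then $t=(1-p)/p\le1$. Concavity in $t$ gives $P_q(w)/p^2\le1+t(2^q-1)\le(1+t)^q=p^{-q}$. ∎

Fix $c'<c$, and put $w=\kappa(c')$ and $p=e^{-c'}$. Take $\ell$ disjoint groups of $N$ rows. For each choice of one row per group, let $Z$ be the sum of the chosen rows divided by $\sqrt\ell$. Let $Y$ count the choices with $Z\ge w$. Two random choices agree in exactly $t$ groups with probability at most $\binom\ell tN^{-t}$. Lemma 11 therefore gives
$$\frac1{\mathbb P(Y>0)}\le\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\sum_t\binom\ell tN^{-t}p^{-mt/\ell}=\Big(1+\frac{e^{c'm/\ell}}N\Big)^{\ell}.\tag{12}$$
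Take $\ell=\lceil c'm/L\rceil$ and $N=\lfloor n/(2\ell)\rfloor\ge e^L$. Then $\mathbb P(Y>0)\ge2^{-\ell}=e^{-o(m)}$.

Let $\Gamma$ be the minimum of $\|(w-Z)_+\|_{\rm av}$ over all choices. It is an $m^{-1/2}$-Lipschitz function of $A$, so
$$e^{-o(m)}\le\mathbb P(\Gamma=0)\le e^{-m(\mathbb E\Gamma)^2/2}.$$
Hence $\mathbb E\Gamma\to0$. The uniform strategy $x$ on a minimizing choice thus has $\|(u(c')-A^Tx/\lambda)_+\|_{\rm av}\to0$ in probability.

Apply Lemma 8 on the unused half of the rows, with $\delta<c-c'$, and normalize. This gives $v_k^*\ge(u(c')-\delta)\lambda$ w.h.p. Let $\delta\downarrow0$ and $c'\uparrow c$.

**The Nash value.** Theorem 5 with arbitrarily large $c$, together with Proposition 2, gives $v^*\ge(1-o(1))\lambda$ w.h.p. By Lemma 9(b), an optimal $x$ then has $\|x\|_2\le K\lambda$.

Let $\xi_i=m^{-1/2}\sum_jA_{ij}$ and $\tau=\sqrt{2L}$. Since $\mathbb E(\xi_i-\tau)_+^2=O(e^{-L}/\tau^3)$, we have $\|(\xi-\tau)_+\|_2=o(\sqrt m)$ in probability. Averaging over the columns,
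$$v^*\le m^{-1/2}\langle x,\xi\rangle\le m^{-1/2}\big(\tau+K\lambda\|(\xi-\tau)_+\|_2\big)=(1+o(1))\lambda.\qquad∎$$

### A.6 Proof of Theorem 3

For $c\ge\log2$ the claim follows from Theorem 1. Otherwise $g(c)<0$, and it suffices to show that $v\le g(c)$ whenever $v<0$ and the method persistently secures $v\lambda$.

Apply Lemma 10(c), and realize $\mu$ by a control on $[0,R]$. Put $B_r=\int_{r-1}^r\theta_t\,dt$, so that $\mathbb EB_r^2\le2h_r\le2\beta$. Let $\bar B_r$ be its conditional expectation given the past at time $r-1$. Replace the drift on $[r-1,r]$ by the constant $\bar B_r$, keeping the same $W$. The weighted sum of increments changes by $\sum_ra_r(\bar B_r-B_r)$. The terms are martingale differences, so this change has $L^2$ norm at most $K\sqrt{2\beta}$.

Pad the new drift to norm $\sqrt{2\beta}$ at all times, and scale the $r$th piece by $a_r$. The resulting control has $H\le c$ and $M=\sqrt{2\beta}\sum_ra_r\ge1$. Since $v<0$, we have $vM\le v$, and therefore
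$$\|(v-X_T/M)_+\|_{L^2}\le\|(v-X_T)_+\|_{L^2}\le K\sqrt{2\beta}.$$
Let $R\to\infty$ and apply Lemma 7. ∎

### A.7 Proof of Theorem 4

We prove an ensemble overlap gap property in the sense of Chen et al. (2019), and combine it with the positive correlation argument of Huang and Sellke (2025).

Write $\kappa=\kappa(c)$. Lemma 11 gives $\log P_{1-\epsilon}(\kappa)\le-c-\Omega(\sqrt\epsilon)$. Fix $\epsilon<1/2$ with $c(1+2\epsilon)+\log P_{1-\epsilon}(\kappa)<0$. With $\mathrm h$ the binary entropy, fix $\alpha>0$ so small that
$$c(1+2\epsilon)+\mathrm h(2\alpha)+(1-2\alpha)\log P_{1-\epsilon}(\kappa-\alpha)<0.\tag{13}$$
Call a $k$-set $S$ *good for $A$* if $k^{-1/2}A^T\mathbf 1_S\ge\kappa-\alpha$ in at least $(1-\alpha)m$ coordinates.

Let $A_0,\dots,A_J$ be the stationary Markov chain with the transition in the theorem, where $J=2\lceil1/\eta\rceil\le4m$. Call $(t,S,S')$ *forbidden* if $S$ is good for $A_0$, $S'$ is good for $A_t$, and
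$$|S\cap S'|\ge(1-2\epsilon)k,\qquad(1-\eta)^t|S\cap S'|/k\le1-\epsilon.$$
At most $e^{(c(1+2\epsilon)+o(1))m}$ triples satisfy these two inequalities. For each, the two normalized sums have correlation at most $1-\epsilon$, independently across columns. Goodness requires both to be at least $\kappa-\alpha$ in $(1-2\alpha)m$ common columns. By (13), a forbidden triple exists with probability $e^{-\Omega(m)}$.

Suppose the event in the theorem holds for every consecutive pair of the chain. Let $S_t$ be a $k$-set containing the support of $x(A_t)$. Take the tolerance in (11), and then $\delta$, sufficiently small. Outside an event of probability $e^{-\Omega(m)}$, (11), Lemma 9(a) and Markov's inequality over the columns show that every $S_t$ is good for $A_t$. By (11), also $|S_t\triangle S_{t-1}|\le\epsilon k$.

The quantity $(1-\eta)^t|S_0\cap S_t|/k$ starts at $1$ and ends at most at $e^{-2}$. At the first $t$ where it is at most $1-\epsilon$, the triple $(t,S_0,S_t)$ is forbidden. So all $J$ pairs succeed with probability at most $e^{-\Omega(m)}$, uniformly in $\eta$ and in the map.

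Let $E$ be the event for a single pair. It is symmetric and the chain is reversible, so the operator $\mathcal Kf(A)=\mathbb E[\mathbf 1_Ef(A')\mid A]$ is self-adjoint. Since $J$ is even, Jensen's inequality for its spectral measure gives
$$\mathbb P(E)^J=\langle1,\mathcal K1\rangle^J\le\langle1,\mathcal K^J1\rangle\le e^{-\Omega(m)}.$$
Use $J\le4/\eta$, and decrease $\delta$ if necessary. ∎

### A.8 Proof of Theorem 6

**(i)** Suppose instead that $\bar v_k^*\ge v\lambda$ is persistent for every $v<g(c)$. Apply Lemma 10(b) with $v=g(c)-1/R>0$. Below, $o(1)$ refers to $R\to\infty$.

Let $R'$ be the last index with $a_{R'}>0$. The control (4) has energy $\sum_{r\le R'}h_r\le R'\beta$ and ends above $0$, so $R'\beta\ge\log2$ by (3). Its mass is at least $v/g(c)=1-o(1)$. By (10) and the lower bound on the $a_r$,
$$M=1+o(1),\qquad\sum_{r<R'}\big(\sqrt{h_r}-\sqrt\beta\big)^2=o(1).$$

Fix a small $\eta\in(0,\log2)$, and consider the last $\ell=\lfloor\eta/\beta\rfloor$ pieces of the control. By the triangle inequality in $\ell_2$, the earlier pieces have energy at least $(R'-\ell)\beta-o(1)$. So the last pieces have energy at most $\eta+o(1)$. Their duration $\tau$ is the sum of their $a_r^2$, and hence
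$$\tau\ge\eta/(2c^2)-o(1).\tag{14}$$
With $\zeta=(v-X_{T-\tau})/\sqrt\tau$, inequality (3) gives $\mathbb E\psi(\zeta)\le\eta+o(1)$.

Delete these pieces and steer to $v+\sqrt\tau$ in time $\tau$. The Gaussian tail asymptotics at $\pm\infty$ give $\psi(t+1)\le C(\psi(t)+\psi(t)^{3/4})$ for all real $t$. By Jensen's inequality, the new segment has energy $\mathbb E\psi(\zeta+1)=O(\eta^{3/4})$ for large $R$. Its mass is $O(\eta^{3/8})\sqrt\tau$. Since $g$ is locally Lipschitz,
$$v+\sqrt\tau\le\big(g(c)+O(\eta^{3/4})\big)\big(1+o(1)+O(\eta^{3/8})\sqrt\tau\big).$$
For small $\eta$ this gives $\sqrt\tau\le O(\eta^{3/4})+o(1)$, contradicting (14).

**(ii)** The first assertion follows from (11) and Theorem 1. For the second, fix $c'<c$ and use (12) with $\ell=k$ and $N=\lfloor n/k\rfloor\ge e^L$. Its right side is $(1+e^{-\Omega(L)})^k$, which tends to $1$ when $\log m=o(L)$. Hence $\bar v_k^*\ge\kappa(c')/\sqrt k$ w.h.p. Let $c'\uparrow c$, and use $\bar v_k^*\le v_k^*$ together with Theorem 1. ∎
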